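\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Mx}{\mathbb{M}}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Local and global coherence of belief over finite lattice-based logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local and global coherence of belief}
\institute{}
\maketitle

\begin{abstract}
Probabilities over Belnap--Dunn logic are characterized by finitely many axioms, which lets a two-layer logic recover a source from an agent's beliefs. We ask which other logics allow this, and what remains when coherence is only approximate. For finite-valued logics with a conjunction, we determine when probability is axiomatized by finitely many linear inequalities with sequents as side conditions. This is always so if the truth values form a lattice, distributive or not, and the designated values form a filter. If moreover the filter is prime, or every truth value is named by a constant, we prove a trichotomy. Let beliefs about formulas in $n$ variables agree within $\eps$ with some probability on every $k$ formulas, where $k$ is a sufficiently large constant. The worst-case ratio of their distance from a single probability to $\eps$ is bounded, or $\Theta(\log n)$, or $2^{\Theta(n)}$, and the truth tables decide which. Belnap--Dunn logic is logarithmic because of its information order.
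\end{abstract}

\section{Introduction}

An agent rarely hears from a source that has an opinion on everything. She receives many reports, each about a few statements, each a little imprecise, and often in conflict with the others. What she can check of her resulting beliefs is local: small groups of them fit together, up to some error. We ask when this guarantees that the beliefs as a whole are close to a probability, and how the answer depends on the logic in which the statements are made.

For \emph{inconsistent} information, B\'ilkov\'a, Frittella, Majer and Nazari \cite{BFMN} proposed a two-layer logic, with Belnap--Dunn logic $\BD$ describing events and an extension of \L ukasiewicz logic describing beliefs (see also \cite{BFKM}). By a representation theorem of Klein, Majer and Rafiee Rad \cite{KMR}, beliefs satisfying its modal axioms come from a single source. This argument is tied to the choice of the lower logic. It also needs the axioms to be fully true, although the upper logic is graded, and although two of the three aggregation strategies in \cite{BFMN} do not preserve probabilities. Sources giving only partial assignments are left there for further work.

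The search for \emph{axioms} of non-classical probability has a longer history. Paris \cite{Paris} identified coherent beliefs with convex combinations of valuations. He showed that the familiar axioms characterize them when conjunction and disjunction both behave classically with respect to designation. Beyond that setting, axioms have been sought case by case \cite{Williams,Bradley,GGW}.

For \emph{approximate} additivity, the basic result is due to Kalton and Roberts \cite{KR}: a nearly additive function on a Boolean algebra is near an additive one, with a loss that does not depend on the algebra. See \cite{CDDK,FFT} for later developments. Work on other lattices includes the stability of lattice-valued homomorphisms \cite{BKP} and approximation on the Boolean blocks of an orthomodular lattice \cite{Kania}. These results do not cover the following situations.

\begin{example}[Merging partial reports]\label{ex:reports}
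An agency commissions many small surveys, each of which returns probabilities for $k$ statements. Any $k$ statements are covered by some survey. The agency publishes one figure per statement, within $\eps$ of every survey that covers it. Could all the figures have come from one large survey, up to a comparable error?
\end{example}

\begin{example}[Trusted witnesses]\label{ex:witness}
There are $n$ issues, and so $2n$ literals. For each non-empty set $T$ of literals, consistent or not, a witness asserts $T$ with confidence $1-\log|T|/\log(2n)$. The agent believes a statement as strongly as the most confident witness supporting it. Joining two stories at most doubles the length of the longer one, so her beliefs violate inclusion--exclusion by at most $1/\log(2n)$. Yet we will see that their distance from every probability tends to at least $1/2$.
\end{example}

We prove two theorems. Theorem~\ref{thm:finite} characterizes the finite-valued logics with a conjunction whose probabilities are finitely axiomatizable. They include all logics given by a filter on a finite lattice with arbitrary further connectives. Theorem~\ref{thm:three} answers the question of Example~\ref{ex:reports} for these lattice-based logics, provided that the filter is prime or all truth values have constants, and $k$ is a large enough constant. In the worst case, the error is multiplied by a bounded, a logarithmic or an exponential function of the number of variables. No other order of growth occurs in this class. As a corollary, we obtain a graded completeness theorem for the logic of \cite{BFMN}, with an error bound of optimal order.

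\section{Preliminaries}

We first describe the lower logics, then define local coherence, and finally list the results we use. Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$.

\subsection{Matrices and information orders}

A \emph{matrix} $\Mx=(A,D)$ is a finite algebra $A$ with a set $\emptyset\neq D\subsetneq A$ of designated values. We write $q=|A|$ throughout. A \emph{conjunction} is a binary term such that $a\wedge b\in D$ iff $a,b\in D$. We call $\Mx$ a \emph{lattice matrix} if terms $\wedge,\vee$ make $A$ a lattice in which $D$ is a filter. Then $d$ denotes the least element of $D$. A lattice matrix is \emph{prime} if $a\vee b\in D$ implies $a\in D$ or $b\in D$. A matrix \emph{has constants} if every element of $A$ is named by a constant.

A unary \emph{polynomial} is a map $A\to A$ given by a term with parameters from $A$. Put $a\equiv b$ if $\pi(a)\in D\Leftrightarrow\pi(b)\in D$ for all unary polynomials $\pi$. This is the Leibniz congruence. The quotient matrix is the \emph{reduction} of $\Mx$, and it is \emph{reduced}, meaning that its own Leibniz congruence is the identity.

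A \emph{factor} of $\Mx$ is the reduction of $(B,D\cap B)$, where $B$ is a subalgebra meeting both $D$ and its complement. Every valuation in a factor lifts to a valuation in $A$ that designates the same formulas. Factors of lattice matrices are lattice matrices. If $\Mx$ has constants, its reduction is its only factor.

A factor is \emph{subdirectly irreducible} if it has a least congruence other than the identity. Otherwise it is \emph{subdirectly reducible}, and it has two non-identity congruences whose intersection is the identity. An \emph{information order} is a partial order, other than the identity, for which all connectives are monotone.

\begin{example}\label{ex:BD}
The matrix of $\BD$ is the lattice $\mathbf4$ with bottom $\mathsf f$, top $\mathsf t$, and incomparable elements $\mathsf b,\mathsf n$. Negation exchanges $\mathsf t$ and $\mathsf f$ and fixes the other two values. The designated values are $\mathsf t,\mathsf b$. This matrix is prime and reduced. The knowledge order of the bilattice, with $\mathsf n$ below and $\mathsf b$ above both $\mathsf t$ and $\mathsf f$, is an information order.
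\end{example}

Congruences and information orders are reflexive subalgebras of $A^2$, so the next lemma applies to both.

\begin{lemma}\label{lem:cover}
Let $R$ be a reflexive subalgebra of $A^2$ other than the identity, where $(A,D)$ is a reduced lattice matrix. Then $(c,d)\in R$ or $(d,c)\in R$ for some lower cover $c$ of $d$.
\end{lemma}
\begin{proof}
Unary polynomials preserve $R$. Take $(a,b)\in R$ with $a\ne b$, and a polynomial $\pi$ sending exactly one of $a,b$ into $D$. The map $x\mapsto\pi(x)\wedge d$ sends one of them to $d$ and the other to some $c'<d$. Now take the join with a lower cover $c\geq c'$ of $d$. \qed
\end{proof}

For any partial order $\sqsubseteq$ on $A$, M\"obius inversion gives numbers $\lambda_s$ with
\begin{equation}\label{eq:mobius}
1_D(a)=\sum_{s\sqsubseteq a}\lambda_s\qquad(a\in A).
\end{equation}

\subsection{Sources and local coherence}\label{ssec:sources}

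Consider formulas in the variables $x_1,\dots,x_n$. The \emph{extension} of $\f$ is the set $|\f|=\{v\in A^n:\f(v)\in D\}$. A \emph{source} is a probability measure $m$ on $A^n$, and a \emph{probability} is a map of the form $p(\f)=m(|\f|)$. An \emph{assignment} is any map $f$ from formulas to $[0,1]$. We put
\[
\dist(f)=\min_p\,\sup_\f|f(\f)-p(\f)|,
\]
where $p$ ranges over probabilities.

\begin{definition}
An assignment $f$ is \emph{$(k,\eps)$-coherent} if for all $\f_1,\dots,\f_k$ there is a probability $p$ with $|f(\f_i)-p(\f_i)|\leq\eps$ for all $i$. We let $K_k(n)$ be the least $K\in[0,\infty]$ such that $\dist(f)\leq K\eps$ for all $\eps>0$ and all $(k,\eps)$-coherent assignments $f$ in $n$ variables.
\end{definition}

Passing to the reduction of $\Mx$ does not change the probabilities, and so does not change $K_k(n)$. Constants in asymptotic notation may depend on $\Mx$ and $k$, but never on $n$, $\eps$ or $f$.

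Exact local coherence corresponds to finite axiomatizability. A sequent $\Gamma\vDash\Delta$ holds if every valuation designating all of $\Gamma$ designates some member of $\Delta$. A \emph{modal rule} is a scheme with finitely many sequents as premises and a linear inequality in values of $f$ as conclusion. An example is: if $\f\vDash\psi$, then $f(\f)\leq f(\psi)$. Probability over $\Mx$ is \emph{finitely axiomatizable} if one finite set of modal rules defines the probabilities for all $n$.

This happens iff, for some $k$ and all $n$, every $(k,0)$-coherent assignment is a probability. Indeed, a sound rule whose conclusion mentions at most $k$ values holds for every $(k,0)$-coherent assignment. Conversely, $(k,0)$-coherence is expressed by finitely many rules. For each $H\subseteq\{0,1\}^k$, take premises saying that no designation pattern outside $H$ occurs on $\f_1,\dots,\f_k$, and conclusions saying that $(f(\f_i))_i$ lies in the convex hull of $H$.

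A subset of $A^n$ is \emph{$r$-definable} if it is a Boolean combination of $r$ extensions. An \emph{atom} is a class of the equivalence relation of designating the same formulas.

\begin{lemma}\label{lem:transfer}
Let $\Mx$ have a conjunction, let $r,t\geq1$, and let $k>t2^r$. For every $(k,\eps)$-coherent $f$ there is a real function $\tilde f$ on the $r$-definable sets such that
\[
\tilde f(\emptyset)=0,\qquad \tilde f(A^n)=1,\qquad \tilde f(|\f|)=f(\f)+O(\eps),
\]
and on any $t$ of these sets $\tilde f$ agrees with some source up to $O(\eps)$.
\end{lemma}
\begin{proof}
Let $E$ be defined by $\f_1,\dots,\f_r$. By inclusion--exclusion, $1_E$ is a sum of at most $4^r$ terms $\pm1$ or $\pm1_{|\psi|}$, where $\psi$ ranges over fewer than $2^r$ conjunctions of the $\f_i$. Fix one such expression for each $E$, using the trivial ones for $\emptyset$ and $A^n$. Define $\tilde f(E)$ by replacing $1_{|\psi|}$ with $f(\psi)$. Any $t$ sets and one further formula $\f$ involve at most $k$ formulas. A source matching $f$ within $\eps$ on these matches $\tilde f$ within $4^r\eps$ on the $t$ sets. Taking $|\f|$ as one of the sets gives the third equation. \qed
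\end{proof}

So a valid linear equation or inequality between at most $t$ indicators of $r$-definable sets, with bounded coefficients, holds for $\tilde f$ up to $O(\eps)$.

\subsection{Results we use}

Besides the minimax theorem, we need the following.
\begin{itemize}
\item \emph{Kalton--Roberts} \cite{KR}. Let $G$ be a real function on the subsets of a finite set, with $G(\emptyset)=0$ and $|G(X\cup Y)-G(X)-G(Y)|\leq\eps$ for disjoint $X,Y$. Then $G$ is uniformly within $45\eps$ of a signed measure.
\item \emph{Ajtai--Koml\'os--Szemer\'edi} \cite{AKS}. For $L\geq2$ there is a fixed sequence of $O(L\log L)$ comparators that sorts every list of $L$ numbers. A comparator replaces the entries in two given positions by their minimum and maximum.
\item \emph{Hoeffding's inequality}. The average of $L$ independent copies of a $0/1$ variable differs from its mean by $\delta$ or more with probability at most $2\exp(-2L\delta^2)$.
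\item \emph{Markov's inequality for polynomials}. A real polynomial $H$ of degree at most $q$ satisfies $|H'(0)|\leq2q^2\max_{[0,1]}|H|$.
\end{itemize}

\section{From local to global coherence}

We begin with exact coherence. We then study approximate probabilities on a poset, use them to determine the growth of $K_k(n)$, and return to the two-layer logic over $\BD$.

\subsection{Logics with finitely many probability axioms}

\begin{theorem}\label{thm:finite}
For a matrix $\Mx$ with a conjunction, the following are equivalent.
\begin{enumerate}
\item[(a)] Probability over $\Mx$ is finitely axiomatizable.
\item[(b)] For some $r$ and all $n$, every atom of $A^n$ is $r$-definable.
\item[(c)] For some $k$, we have $K_k(n)\leq Cq^n$ with $C$ independent of $n$.
\end{enumerate}
Every lattice matrix satisfies these conditions.
\end{theorem}
\begin{proof}
Condition (c) makes every $(k,0)$-coherent assignment a probability, so it implies (a).

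Assume (a), and choose $k$ such that $(k,0)$-coherent assignments are probabilities. Suppose an atom $X$ is not $k$-definable. In particular, it is not the only atom. Give $X$ mass $-\eta$ and every other atom mass $2\eta$, where $\eta>0$ makes the total $1$. Let $f(\f)$ be the mass of $|\f|$. Any $k$ formulas partition $A^n$ into unions of atoms, none of which is $X$ alone. All these parts have non-negative mass, so $f$ is $(k,0)$-coherent. Hence $f$ comes from a source $m$. But $X$ is a finite Boolean combination of extensions, so inclusion--exclusion gives $m(X)=-\eta$. This contradiction proves (b).

Assume (b). We build a tree of non-empty $r$-definable sets with root $A^n$. Let a node $E$ be defined by $\psi_1,\dots,\psi_r$. If $E$ is not an atom, choose $\chi$ whose extension splits $E$, and consider the map
\[
A^n\to A^{r+1},\qquad v\mapsto(\psi_1(v),\dots,\psi_r(v),\chi(v)).
\]
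On the preimage of an atom of $A^{r+1}$, the designation of each $\psi_i$ and of $\chi$ is constant. So $E$ is the disjoint union of at least $2$ and at most $q^{r+1}$ non-empty preimages, and we make these its children. They are $r$-definable: substitute $\psi_1,\dots,\psi_r,\chi$ into the definitions provided by (b). The leaves of the tree are the atoms of $A^n$, and it has fewer than $q^n$ inner nodes.

Let $f$ be $(k,\eps)$-coherent, with $k$ large enough to apply Lemma~\ref{lem:transfer} to $(r+1)$-definable sets and $t=q^{r+1}+1$. Let $G$ be an extension or $A^n$. At each inner node $E$, the value $\tilde f(E\cap G)$ is within $O(\eps)$ of the sum of $\tilde f(E'\cap G)$ over the children $E'$. Summing over the tree,
\[
\tilde f(G)=\sum_{X\subseteq G,\ X\text{ an atom}}\tilde f(X)+O(q^n\eps).
\]
Moreover, $\tilde f(X)\geq-O(\eps)$ for each atom, and the case $G=A^n$ shows that these numbers sum to $1+O(q^n\eps)$. Changing them by $O(q^n\eps)$ in total therefore gives a probability distribution on the atoms. Thus $\dist(f)=O(q^n\eps)$, which is (c).

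Finally, let $\Mx$ be a lattice matrix and $v\in A^n$. There are finitely many term functions in $n$ variables. Let $\alpha$ be the meet of those designated at $v$. For $a\notin D$, let $\beta_a$ be the join of those with value $a$ at $v$. Omit empty meets and joins. Then $v$ designates $\alpha$ and no $\beta_a$. Any valuation that does the same designates exactly the formulas that $v$ does, because $D$ is upward closed. So (b) holds with $r=q$. \qed
\end{proof}

\begin{example}
Weak Kleene logic adds to the classical values an undesignated value $\mathsf u$ which absorbs all connectives. Let $v$ send every variable to $\mathsf u$, and let $v_i$ differ from $v$ by making $x_i$ true. Only formulas whose sole variable is $x_i$ separate $v_i$ from $v$. So the atom of $v$ needs $n$ formulas, and probability over this logic is not finitely axiomatizable.
\end{example}

\subsection{Approximate probabilities on a poset}

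Let $P$ be a non-empty finite poset. An \emph{$\eps$-probability} on $P$ is a real function $g$ on the upsets of $P$ such that $g(\emptyset)=0$, $g(P)=1$, $g(U)\leq g(V)+\eps$ whenever $U\subseteq V$, and
\[
|g(U)+g(V)-g(U\cap V)-g(U\cup V)|\leq\eps\quad\text{for all upsets }U,V.
\]
In this subsection all implicit constants are absolute.

\begin{lemma}\label{lem:layers}
Let $g$ be an $\eps$-probability, and let $\emptyset=C_0\subseteq\dots\subseteq C_r=P$ be upsets whose successive differences are antichains. There is a signed measure $\nu$ on $P$ such that $|g(U)-\nu(U)|\leq91(j-i)\eps$ for every upset $U$ with $C_i\subseteq U\subseteq C_j$.
\end{lemma}
\begin{proof}
Every set between $C_i$ and $C_{i+1}$ is an upset. Apply the Kalton--Roberts theorem to $Y\mapsto g(C_i\cup Y)-g(C_i)$ on each non-empty layer $C_{i+1}\setminus C_i$. Change the weight of one point of the layer, by at most $45\eps$, so that the layer has weight exactly $g(C_{i+1})-g(C_i)$. Let $\nu$ be the sum of these measures, and $e=g-\nu$. Then $e$ vanishes on every $C_i$, and $|e|\leq90\eps$ between consecutive ones. The claim follows by induction on $j-i$ from
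$|e(U)|\leq|e(U\cap C_{i+1})|+|e(U\cup C_{i+1})|+\eps$. \qed
\end{proof}

This loses a constant for every layer that an upset crosses. To do better, we will sort a random sample of upsets, after which each of them crosses only three layers. The passage to random sets by duality is familiar from the Boolean case \cite{CDDK,FFT}.

\begin{lemma}\label{lem:poset}
Let $P$ have $N$ elements, and let its longest chain have $h$ elements. Every $\eps$-probability $g$ on $P$ is uniformly within $O(\ell\eps)$ of a probability measure on $P$, where
\[
\ell=\min\{h,\ \log(2h)+\log\log(4N)\}.
\]
\end{lemma}
\begin{proof}
The \emph{profile} of a random upset $\mathbf U$ is the monotone function $u(y)=\Pr(y\in\mathbf U)$. The expected value of a signed measure at $\mathbf U$ depends only on $u$. Our main claim is that
\begin{equation}\label{eq:profile}
\E g(\mathbf U)-\E g(\mathbf U')=O(\ell\eps)\quad\text{if $\mathbf U,\mathbf U'$ have the same profile $u$.}
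\end{equation}
Let $\rho(y)\in[h]$ be the largest size of a chain with top $y$. Lemma~\ref{lem:layers}, applied to the upsets $\{\rho\geq j\}$, bounds the difference in \eqref{eq:profile} by $182h\eps$. It remains to prove the logarithmic bound.

Let $\mathbf W$ be $\mathbf U$ with probability $1/2$, and otherwise $\{\rho\geq j\}$ for a uniformly random $j\in[h]$. Define $\mathbf W'$ from $\mathbf U'$ in the same way. Both have profile $w=(u+\rho/h)/2$, with values in $(0,1]$. Put $\delta=1/(2h)$. If $y<z$, then $w(z)-w(y)\geq\delta$. Hence the upsets
\[
C_i=\{y:w(y)>1-i\delta\}\qquad(i\in\mathbb Z)
\]
have antichains as successive differences. They are empty for $i\leq0$ and equal to $P$ for $i\geq2h$. Take $\nu$ from Lemma~\ref{lem:layers} for this chain, and put $e=g-\nu$. We have $|e|\leq182h\eps$ on all upsets.

Draw $L=\lceil2h^2\ln(2Nh)\rceil$ independent copies $W_1,\dots,W_L$ of $\mathbf W$. Let $\hat w(y)$ be the fraction of them that contain $y$. Run the sorting network on these sets, a comparator replacing two sets by their intersection and union. At each point $y$ this sorts a list of zeros and ones. So the outputs are the upsets $Z_j=\{\hat w\geq j/L\}$ for $j\in[L]$. Each comparator changes the sum of the values of $e$ by at most $\eps$, whence
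\begin{equation}\label{eq:sort}
\frac1L\sum_je(W_j)=\frac1L\sum_je(Z_j)+O(\eps\log L).
\end{equation}
By Hoeffding's inequality, $|\hat w-w|<\delta$ at all points, except with probability at most $2N\exp(-L/(2h^2))\leq1/h$. Suppose $|\hat w-w|<\delta$, fix $j$, and let $i$ be the largest integer with $1-i\delta\geq j/L+\delta$. Then $C_i\subseteq Z_j\subseteq C_{i+3}$, so $|e(Z_j)|\leq273\eps$. The exceptional event contributes at most $182\eps$ to $\E|e(Z_j)|$. Taking expectations in \eqref{eq:sort} gives $\E e(\mathbf W)=O(\eps\log L)$.

The same holds for $\mathbf W'$, with the same $\nu$. Since $\E\nu(\mathbf W)=\E\nu(\mathbf W')$,
\[
\E g(\mathbf U)-\E g(\mathbf U')=2\bigl(\E e(\mathbf W)-\E e(\mathbf W')\bigr)=O(\eps\log L).
\]
As $h\leq N$, we have $\log L=O(\log(2h)+\log\log(4N))$. This proves \eqref{eq:profile}.

Next let $\mathbf U,\mathbf V$ have profiles $u\leq u'$. For $\theta$ uniform in $[0,1]$, the random upsets $\{u>\theta\}\subseteq\{u'>\theta\}$ also have profiles $u,u'$. By \eqref{eq:profile} and approximate monotonicity,
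\begin{equation}\label{eq:mono}
\E g(\mathbf U)\leq\E g(\mathbf V)+O(\ell\eps).
\end{equation}
By the minimax theorem, the distance from $g$ to the probability measures is the maximum of
\[
\sum_Ua_Ug(U)-t,\qquad\text{where }t=\max_y\sum_Ua_U1_U(y),
\]
over real coefficients with $\sum_U|a_U|\leq1$. Splitting into positive and negative parts, we have
$\sum_Ua_U^+1_U+t^-1_P\leq\sum_Ua_U^-1_U+t^+1_P$.
The coefficients on each side sum to at most $2$. Add weight on $\emptyset$ to make both sums $2$, divide by $2$, and apply \eqref{eq:mono}. This gives $\sum_Ua_Ug(U)-t\leq O(\ell\eps)$. \qed
\end{proof}

For the opposite bound we adapt the weight used by Alekseev \cite{Alekseev} to study selection networks. Let $n\geq2$. For an upset $U$ of the power set of $[n]$, put
\[
\omega(U)=\min_{T\in U}\max(1,|T|),\qquad\omega(\emptyset)=n,\qquad g_n(U)=1-\frac{\log\omega(U)}{\log n}.
\]
Thus $g_n$ is $0$ on the empty upset and $1$ on the full one. Since $\log n!\geq n\log n-2n$,
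\begin{equation}\label{eq:gap}
\sum_{i=1}^ng_n(\{T:i\in T\})-\sum_{j=1}^ng_n(\{T:|T|\geq j\})=\frac{\log n!}{\log n}\geq2n\Bigl(\frac12-\frac1{\log n}\Bigr).
\end{equation}

\begin{lemma}\label{lem:local}
For any upsets $U_1,\dots,U_r$ there is a random $T\subseteq[n]$ such that $|\Pr(T\in U_j)-g_n(U_j)|\leq\log r/\log n$ for all $j$.
\end{lemma}
\begin{proof}
Empty upsets may be ignored. Choose $T_j\in U_j$ of least size. Take $\theta$ uniform in $[0,1]$, and let $T$ be the union of the $T_j$ with $\omega(U_j)\leq n^\theta$. The event $\omega(U_j)\leq n^\theta$ has probability $g_n(U_j)$ and implies $T\in U_j$. Conversely, $T\in U_j$ implies $\omega(U_j)\leq rn^\theta$, which has probability at most $g_n(U_j)+\log r/\log n$. \qed
\end{proof}

\subsection{Three rates of growth}

We prove two upper bounds, one for prime matrices and one for matrices with constants, and then two lower bounds.

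\begin{lemma}\label{lem:prime}
Let $\Mx$ be a prime lattice matrix and $k$ sufficiently large. Then $K_k(n)=O(\log n)$. If no factor has an information order, then $K_k(n)=O(1)$.
\end{lemma}
\begin{proof}
Let $P$ be the set of atoms, ordered by inclusion of their sets of designated formulas. Extensions are upsets of $P$, and are closed under union and intersection. Every non-empty proper upset $U$ is an extension. Indeed, for $y\in U$ and $z\notin U$ some $\f_{yz}$ is designated at $y$ and not at $z$, and $U=\bigcup_y\bigcap_z|\f_{yz}|$. By Lemma~\ref{lem:transfer}, a $(k,\eps)$-coherent $f$ gives an $O(\eps)$-probability $\tilde f$ on $P$. Since $|P|\leq q^n$, Lemma~\ref{lem:poset} reduces the task to bounding chains in $P$: polynomially in general, and by a constant when no factor has an information order.

Let $v^1,\dots,v^h$ represent a strictly increasing chain. Colour a pair $i<j$ by the subalgebra
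\[
R_{ij}=\{(\f(v^i),\f(v^j)):\f\text{ a formula}\}\subseteq A^2.
\]
Each colour $R$ \emph{preserves $D$}: if $(a,b)\in R$ and $a\in D$, then $b\in D$. Its relational powers are also subalgebras preserving $D$. There are at most $\kappa=2^{q^2}$ colours. If every increasing path of one colour has at most $s$ vertices, then $h\leq s^\kappa$. To see this, as in the Erd\H os--Szekeres theorem, record for each $i$ and each colour the largest number of vertices on such a path ending at $i$. Distinct indices get distinct records.

Along a path of colour $R$, each of the $n$ coordinates walks in the directed graph $R$. It leaves a strongly connected component at most $q-1$ times. If the path has more than $(q-1)n$ edges, then at some step $u\to u'$ no coordinate leaves its component. Each edge $(u_i,u'_i)$ then lies on a cycle of length dividing $q!$, so $(u'_i,u_i)\in R^{q!-1}$ for all $i$. Hence every formula designated at $u'$ is designated at $u$, contrary to strictness. Therefore $h\leq(qn)^\kappa$.

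Now suppose $h>2^\kappa$, so there is a path $u\to u'\to u''$ of one colour $R$. Both projections of $R$ equal the subalgebra $B$ generated by the entries of $u'$. Thus every element of $B$ has an $R$-successor and an $R$-predecessor. By strictness, $R$ contains a pair leading from outside $D$ into $D$. Take a power $Q$ of $R$ with $Q\circ Q=Q$. Extending that pair forwards, we find $(a,b)\in Q$ with $a\notin D$ and $b\in D$. Walk along $Q$ backwards from $a$ and forwards from $b$, in each case until an element repeats. By transitivity we obtain $a_0\notin D$ and $b_0\in D$ with
\[
(a_0,a_0),\ (a_0,b_0),\ (b_0,b_0)\in Q.
\]
The set $B'=\{x:(x,x)\in Q\}$ is a subalgebra. On it, put $x\sqsubseteq y$ if $\pi(x)\in D$ implies $\pi(y)\in D$ for all unary polynomials $\pi$ of $B'$. All connectives are monotone for this preorder, and its symmetric part is the Leibniz congruence. Polynomials of $B'$ preserve $Q$ on $B'$, so $a_0\sqsubseteq b_0$, whereas $b_0\not\sqsubseteq a_0$. Thus $\sqsubseteq$ induces an information order on a factor. \qed
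\end{proof}

Without primeness, extensions need not be closed under union. Constants let us work instead inside a two-element retract of $A$, an idea from tame congruence theory \cite{HM}.

\begin{lemma}\label{lem:constants}
Let $\Mx$ be a reduced, subdirectly irreducible lattice matrix with constants, and $k$ sufficiently large. Then $K_k(n)=O(\log n)$. If $\Mx$ has no information order, then $K_k(n)=O(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cover}, the least non-identity congruence contains $(c,d)$ for a lower cover $c$ of $d$. Let $\Pi$ be the set of unary polynomials with values in $\{c,d\}$. It contains $x\mapsto(x\vee c)\wedge d$. Put $a\sqsubseteq b$ if $\pi(a)\leq\pi(b)$ for all $\pi\in\Pi$. Unary polynomials preserve this preorder, so all connectives are monotone. Its symmetric part is a congruence not containing $(c,d)$, and is therefore the identity. So $\sqsubseteq$ is either the identity or an information order.

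Let $P=(A,\sqsubseteq)^n$. For $a\in A$, let $\chi_a$ be the meet of all $\pi\in\Pi$ with $\pi(a)=d$. It is given by a formula, and $\chi_a(b)=d$ iff $a\sqsubseteq b$. Every upset $U$ of $P$ is then the extension of
\[
c\vee\bigvee_{u\in U}\bigwedge_{i\in[n]}\chi_{u_i}(x_i).
\]
So a $(k,\eps)$-coherent $f$ gives an $O(\eps)$-probability $\tilde f$ on $P$. This poset has $q^n$ elements, and its chains have at most $qn$ elements. By Lemma~\ref{lem:poset}, some source $m$ is within $O(\eps\log n)$ of $\tilde f$ on all upsets. If $\sqsubseteq$ is the identity, then $h=1$ and the error is $O(\eps)$.

For any $\f$, the sets $U_s=\{v:s\sqsubseteq\f(v)\}$ are upsets, and $1_{|\f|}=\sum_s\lambda_s1_{U_s}$ by \eqref{eq:mobius}. Lemma~\ref{lem:transfer} gives $f(\f)=\sum_s\lambda_s\tilde f(U_s)+O(\eps)$. Hence $m(|\f|)$ approximates $f(\f)$ with an error of the same order. \qed
\end{proof}

\begin{lemma}\label{lem:log}
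Let $\Mx$ be a lattice matrix that is prime or has constants. If some factor has an information order, then $K_k(n)=\Omega(\log n)$ for every $k$.
\end{lemma}
\begin{proof}
If $\Mx$ has constants, replace it by its reduction. Let $\sqsubseteq$ be an information order on a factor $S$. By Lemma~\ref{lem:cover}, after reversing the order if necessary, we have $c\sqsubseteq d$, where $d$ is the least designated element of $S$ and $c$ is a lower cover of it. For $T\subseteq[n]$, let $v_T$ send $x_i$ to $d$ if $i\in T$, and to $c$ otherwise. Then $U_{\f,s}=\{T:s\sqsubseteq\f(v_T)\}$ is an upset for every $\f$ and $s\in S$. With $\lambda_s$ given by \eqref{eq:mobius} for $S$, let $f(\f)$ be the number
\[
\sum_{s\in S}\lambda_s\,g_n(U_{\f,s}),
\]
truncated to $[0,1]$. Any $k$ formulas involve at most $kq$ upsets. Lemma~\ref{lem:local} provides a random $T$ for them, and $v_T$, lifted to $A$, is a source. So $f$ is $(k,O(1/\log n))$-coherent.

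Put $\xi_i=x_i$ if $\Mx$ is prime, and $\xi_i=(x_i\vee c)\wedge d$ otherwise. Let $\tau_j=\bigvee_{|J|=j}\bigwedge_{i\in J}\xi_i$. Every valuation in $A^n$ designates $\tau_j$ iff it designates at least $j$ of the $\xi_i$. This follows from primeness in the first case, and in the second from the fact that the $\xi_i$ take only the values $c,d$. Thus every probability satisfies $\sum_ip(\xi_i)=\sum_jp(\tau_j)$.

If $\f(v_T)$ equals $d$ on an upset $U$ and $c$ elsewhere, then \eqref{eq:mobius} gives $f(\f)=g_n(U)$. This applies to $\xi_i$ and $\tau_j$, so $\sum_if(\xi_i)-\sum_jf(\tau_j)$ is the left-hand side of \eqref{eq:gap}. It has $2n$ terms, and therefore $\dist(f)\geq1/2-1/\log n$. \qed
\end{proof}

The last bound uses the fact, standard in communication complexity \cite{KN}, that the diagonal of a square contains no rectangle with more than one point, although equality can be tested with a random subset.

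\begin{lemma}\label{lem:exp}
If a lattice matrix has a subdirectly reducible factor, then $K_k(n)=\Omega(2^n/\sqrt n)$ for every $k$.
\end{lemma}
\begin{proof}
In that factor, take non-identity congruences $\theta_1,\theta_2$ whose intersection is the identity. Lemma~\ref{lem:cover} gives lower covers $c_1,c_2$ of $d$ with $(c_i,d)\in\theta_i$, and these are necessarily distinct. Put
\[
e_{11}=d,\qquad e_{01}=c_1,\qquad e_{10}=c_2,\qquad e_{00}=c_1\wedge c_2.
\]
These elements form a sublattice isomorphic to $\{0,1\}^2$, and only $e_{11}$ is designated. Changing the first index preserves the $\theta_1$-class, and changing the second preserves the $\theta_2$-class.

Let $Z$ be the set of $\lfloor n/2\rfloor$-element subsets of $[n]$, where $n\geq3$, and let $N=|Z|$. For $y,z\in Z$, let $v_{yz}(x_i)=e_{1_y(i),1_z(i)}$. The $\theta_2$-class of $\f(v_{yz})$ depends only on $y$, its $\theta_1$-class depends only on $z$, and the two classes determine its value. So, for any $k$ formulas, $Z\times Z$ splits into at most $q^{2k}$ rectangles on which all of them are constant.

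Put $\eta=1/(N(N-2))$. Give $(y,z)$ mass $\eta$ if $y\neq z$, and mass $-\eta$ if $y=z$. The total mass is $1$. A rectangle $Y\times Y'$ with $|Y\cap Y'|=s$ has mass at least $\eta(s^2-2s)\geq-\eta$. Let $f_0(\f)$ be the mass of the pairs such that $v_{yz}$ designates $\f$.

Given $k$ formulas, let $-\gamma$ be the total mass of the negative rectangles in their partition, so $\gamma\leq q^{2k}\eta$. Discard these rectangles, divide the other masses by $1+\gamma$, and place each on a valuation from its rectangle. The resulting source agrees with $f_0$ within $\gamma$ on the $k$ formulas. Let $f$ be $f_0$ truncated to $[0,1]$. Then $f$ is $(k,q^{2k}\eta)$-coherent, and the case of one formula gives $|f-f_0|\leq q^2\eta$.

To bound $\dist(f)$ from below, define for $y\in Z$ and $U\subseteq Z$
\[
\psi_y=\bigwedge_{i\in y}x_i,\qquad\sigma=\bigvee_{y\neq z}(\psi_y\wedge\psi_z),\qquad\f_U=\sigma\vee\bigvee_{y\in U}\psi_y.
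\]
Then $\f_U(v_{yz})=e_{1_U(y),1_U(z)}$, which is designated iff $y,z\in U$. Let $U$ contain each element of $Z$ independently with probability $t$. We get
\[
H_0(t):=\E f_0(\f_U)=N(N-1)\eta t^2-N\eta t.
\]
Now take any $v\in A^n$. If $\psi_y(v)=\psi_z(v)$ with $y\ne z$, this value lies below $\sigma(v)$. Hence $\psi_y(v)\not\leq\sigma(v)$ for at most $q$ elements $y$. Whether $v$ designates $\f_U$ depends only on which of them lie in $U$, and does so monotonically. For every probability $p$, it follows that $H_p(t)=\E p(\f_U)$ is a polynomial of degree at most $q$, non-decreasing on $[0,1]$. Markov's inequality yields
\[
N\eta\leq(H_p-H_0)'(0)\leq2q^2\sup_\f|p(\f)-f_0(\f)|.
\]
Thus $\dist(f)\geq\eta(N/(2q^2)-q^2)$, and $K_k(n)=\Omega(N)=\Omega(2^n/\sqrt n)$. \qed
\end{proof}

We can now state the classification.

\begin{theorem}[Trichotomy]\label{thm:three}
Let $\Mx$ be a lattice matrix that is prime or has constants. For every sufficiently large fixed $k$, the following hold as $n\to\infty$.
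\begin{enumerate}
\item If some factor is subdirectly reducible, then $K_k(n)=2^{\Theta(n)}$.
\item If all factors are subdirectly irreducible and some factor has an information order, then $K_k(n)=\Theta(\log n)$.
\item In the remaining case, $K_k(n)$ is bounded.
\end{enumerate}
The first statement holds for every lattice matrix.
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:finite} and Lemma~\ref{lem:exp}. In the other two, the upper bounds come from Lemma~\ref{lem:prime} if $\Mx$ is prime, and from Lemma~\ref{lem:constants}, applied to the reduction, if $\Mx$ has constants. The logarithmic lower bound is Lemma~\ref{lem:log}. \qed
\end{proof}

Given finitely many truth tables, a finite search decides which case applies. By Lemma~\ref{lem:prime}, a prime matrix never falls under the first one.

\begin{example}
All three rates occur.
\begin{enumerate}
\item Let a state record the Belnap--Dunn values given by two informants, and accept a statement when both support it. This is the matrix $(\mathbf4^2,\{\mathsf t,\mathsf b\}^2)$. Pairs differing in the first coordinate are separated by $x\vee(\mathsf f,\mathsf t)$ or $\neg x\vee(\mathsf f,\mathsf t)$, and similarly for the second. So the matrix is reduced and subdirectly reducible. Its rate is exponential, with or without constants.
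\item The rate of $\BD$ is logarithmic, by Example~\ref{ex:BD}. The knowledge order also gives this rate for strong Kleene logic and the Logic of Paradox. A non-distributive example is the simple lattice $M_3$ with constants and with its top designated, where the lattice order is an information order.
\item Classical logic and the finite-valued \L ukasiewicz and G\"odel logics, with $1$ designated, have bounded rate. In each factor, the polynomial $x\mapsto(x\to c)$ exchanges $d$ with its lower cover $c$. By Lemma~\ref{lem:cover}, this excludes an information order.
\end{enumerate}
\end{example}

\subsection{Logic of approximately probabilistic belief}

In the two-layer logic of \cite{BFMN}, a model gives $B\f$ a value $(f(\f),f^-(\f))\in[0,1]^2$, the same for $\BD$-equivalent formulas. The \L ukasiewicz connectives act as usual on the first coordinate, and also on the second after replacing $b$ by $1-b$. The negation $\neg$ exchanges the coordinates. The modal axioms are
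\[
B(\f\vee\psi)\leftrightarrow(B\f\ominus B(\f\wedge\psi))\oplus B\psi,\qquad B\neg\f\leftrightarrow\neg B\f,
\]
together with $B\f\to B\psi$ whenever $\f\vdash_\BD\psi$. We say that a formula \emph{holds to degree} $1-\eps$ if its value $(a,b)$ satisfies $a\geq1-\eps$ and $b\leq\eps$. A single source with probability $p$ gives $B\f$ the value $(p(\f),p(\neg\f))$. The strategy $\mathrm{Max}$ takes the coordinatewise maximum of these values over finitely many sources.

\begin{corollary}[Graded completeness]
There is an absolute constant $C$ such that the following hold for every $n\geq1$.
\begin{enumerate}
\item If all modal axioms in $n$ variables hold to degree $1-\eps$ in a model, then one source reproduces both coordinates of every $B\f$ in these variables within $C\eps\log(2n)$.
\item For $\eps=1/\log(2n)$, there is a model obtained by $\mathrm{Max}$ in which all these axioms hold to degree $1-\eps$, while every source errs by at least $1/2-\eps$ on some formula.
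\end{enumerate}
\end{corollary}
\begin{proof}
Identify a valuation in $\mathbf4^n$ with the set of literals it designates. This identifies $\mathbf4^n$ with the power set $P$ of the $2n$ literals. By negation normal form, the extensions are exactly the non-empty proper upsets of $P$.

For the first part, both $f$ and $1-f^-$ are monotone up to $\eps$. The first modal axiom therefore gives
\begin{align*}
f(\f\vee\psi)+f(\f\wedge\psi)&\leq f(\f)+f(\psi)+2\eps,\\
f^-(\f)+f^-(\psi)&\leq f^-(\f\vee\psi)+f^-(\f\wedge\psi)+2\eps.
\end{align*}
The second axiom gives $|f^-(\neg\chi)-f(\chi)|\leq\eps$ for all $\chi$. Applying the second inequality to $\neg\f,\neg\psi$, we obtain $f(\f)+f(\psi)\leq f(\f\vee\psi)+f(\f\wedge\psi)+6\eps$. So $f$, extended by $0$ at $\emptyset$ and $1$ at $P$, is a $6\eps$-probability on $P$. Lemma~\ref{lem:poset}, with $h=2n+1$ and $N=4^n$, gives a source approximating $f$ as required. It also serves for $f^-$, because $|f^-(\f)-f(\neg\f)|\leq\eps$.

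For the second part, we formalize Example~\ref{ex:witness}. For each non-empty $T\in P$, take the source with mass $1-\log|T|/\log(2n)$ on $T$ and the rest on the empty set of literals, which designates no formula. Aggregation by $\mathrm{Max}$ gives $f(\f)=g_{2n}(|\f|)$ and $f^-(\f)=f(\neg\f)$. For non-empty upsets $U,V$, we have $\omega(U\cup V)=\min(\omega(U),\omega(V))$ and
\[
\max(\omega(U),\omega(V))\leq\omega(U\cap V)\leq2\max(\omega(U),\omega(V)).
\]
Hence $f$ and $1-f^-$ are monotone and satisfy inclusion--exclusion up to $\eps$. Truncation at $1$ does not increase this error, so all modal axioms hold to degree $1-\eps$. For any measure on $P$ in place of $g_{2n}$, the two sums in \eqref{eq:gap}, taken with $2n$ for $n$, are equal. Every source therefore errs by at least $1/2-\eps$ on one of their terms. \qed
\end{proof}

\section{Conclusion and further directions}

Any lattice matrix can serve as the lower layer of a logic of probabilistic belief with finitely many modal rules. Distributivity and a classical disjunction are not needed for this. The logics differ in how much they amplify local errors, and for prime matrices and matrices with constants we have found all possible rates. The lower bounds hold for every fixed $k$, so checking larger groups of formulas of bounded size cannot change a rate. For $\BD$ the loss is logarithmic, and it is caused by the order that measures how much information a value carries.

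Several questions remain. For lattice matrices that are not prime, lack some constants, and have only subdirectly irreducible factors, we have proved just the exponential upper bound. We do not know whether further rates occur among them. We also do not know whether condition (b) of Theorem~\ref{thm:finite} is decidable for arbitrary matrices with a conjunction.

The source in Lemma~\ref{lem:poset} is obtained by duality. For applications one would like to sample from it after consulting only a few partial reports. It would also be useful to know how the error behaves when sources are updated, or pooled between several agents.

\end{document}
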